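\documentclass{elsart}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[english]{babel}

\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\abs}[1]{{\left|#1\right|}}
\newcommand{\fam}{\mathcal{F}}
\newcommand{\dist}{\mathbb{P}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\np}{\textbf{NP}}
\newcommand{\fnp}{\textbf{FNP}}
\newcommand{\fpnp}{\textbf{FP$^\text{NP}$}}
\newcommand{\maxq}{\textsc{MaxQuery}}
\newcommand{\minq}{\textsc{MinQuery}}

\newtheorem{prb}{Problem}
\newenvironment{problem}[1]{\begin{prb}\textup{\textbf{(#1)}}}{\end{prb}}

\begin{document}
\begin{frontmatter}

\title{Exact Complexity of Frequency Bounds Based on Itemsets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the largest and the smallest frequency of a query that are consistent with the frequencies of an antimonotonic family of itemsets. Tatti proved that comparing the largest one with a threshold is \np-complete and asked for the complexity of computing the two bounds. We show that each is \fpnp-complete under metric reductions. This holds even for a query of two items, when the known itemsets form a planar graph of maximum degree three and the frequencies come from a given data set with three rows. It also holds, for each fixed $k \geq 2$, when all itemsets of size at most $k$ are known and the query consists of $k+1$ items or of all items. Finally, the largest frequency of the set of all items is \fpnp-complete to compute when the items are fair coins and all we know is that neighbours in a planar graph of maximum degree four are independent.
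\end{abstract}
\end{frontmatter}

\section{Introduction}
Take four events $a$, $b$, $c$, and $d$, each of probability $1/3$. Suppose that $a$, $b$, $c$ are mutually exclusive, and so are $b$, $c$, $d$. Then $a$ and $d$ coincide and $P(a \land d) = 1/3$. If we forget that $b$ excludes $c$, the probability of $a \land d$ may lie anywhere in $[0, 1/3]$. Larger puzzles of this kind contain no numbers other than $0$ and $1/3$, so one might expect their answers to be simple too. We will see that a single answer can encode the outcome of any polynomial-time computation with an \np\ oracle.

In data mining, a conjunction of events is called an itemset and its probability a frequency. The known itemsets usually form an antimonotonic, that is, downward closed, family~\cite{apriori}. The consistent frequencies of a further itemset, the query, form an interval. Computing its right end is the problem \maxq, and computing its left end is \minq. Tatti~\cite{tatti} showed that the threshold version of \maxq\ is \np-complete. He asked whether \maxq\ itself is \fnp-complete or \fpnp-complete, how hard \minq\ is, and when such problems are tractable.

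We answer the first two questions. Both problems are \fpnp-complete, even if the known itemsets are the vertices and edges of a planar graph of maximum degree three, the query has two items, and the frequencies come from a given data set with three rows (Theorem~\ref{thr:main}). Both are also \fpnp-complete when every itemset of size at most $k$ is known, for any fixed $k \geq 2$, and the query consists of $k+1$ items or of all items (Theorem~\ref{thr:complete}). We answer the third question for restrictions of the graph of known pairs that are closed under topological minors: bounded treewidth gives polynomial time, and every other such restriction leaves the problems \fpnp-complete (Theorem~\ref{thr:dichotomy}). Lastly, \maxq\ with the query of all items stays \fpnp-complete on planar graphs of maximum degree four when the frequencies are those of independent fair coins. The same proof shows that computing the fractional chromatic number of such graphs is \fpnp-complete (Theorem~\ref{thr:coins}).

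Completeness for \fpnp\ was known for more expressive constraints, namely conditional constraints~\cite{lukasiewicz} and frequency intervals on arbitrary families~\cite{calders}. For exact frequencies of items and pairs, the best result we know of is the recent \np-hardness theorem of Kaski, Mannila, and Mohapatra~\cite{kaski}. Section~\ref{sec:related} compares these results with ours and lists the ideas we borrow.

\section{Preliminaries}
Let $A$ be a set of $K$ \emph{items}. An \emph{itemset} is a subset of $A$, and we write $uv$ for $\set{u,v}$. A \emph{transaction} is also a subset of $A$, which we identify with a binary vector. For a real-valued function $\mu$ on transactions and an itemset $S$ we put
\[
\mu[S] = \sum_{X \supseteq S} \mu(X).
\]
We call $\mu$ a \emph{measure} if it is non-negative, and a \emph{distribution} if moreover $\mu[\emptyset] = 1$. For a distribution $p$, the number $p[S]$ is the \emph{frequency} of $S$. A \emph{data set} is an explicit list of transactions, called rows. Its frequencies are those of a uniformly random row.

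A non-empty family $\fam$ of itemsets is \emph{antimonotonic} if it is closed under taking subsets. Its \emph{dependency graph} has the items as vertices and the two-element members of $\fam$ as edges. A distribution $p$ \emph{satisfies} the frequencies $\theta = (\theta_S)_{S \in \fam}$ if $p[S] = \theta_S$ for all $S \in \fam$. If such a $p$ exists, $\theta$ is \emph{consistent}. We use two standard facts. The first is Lemma~3 of~\cite{tatti}.

\begin{lem}
\label{lem:basic}
(i) The marginal of a measure $\mu$ on an itemset $C$ is determined by the numbers $\mu[S]$ with $S \subseteq C$.
(ii) If measures on the item sets $A_1$ and $A_2$ have the same marginal on $A_1 \cap A_2$, then both are marginals of one measure on $A_1 \cup A_2$.
\end{lem}
\begin{pf}
By inclusion--exclusion, the marginal on $C$ gives $X \subseteq C$ the mass $\sum_{X \subseteq S \subseteq C} (-1)^{\abs{S} - \abs{X}} \mu[S]$. For (ii), multiply the two measures and divide by their common marginal, with $0/0 = 0$.
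\end{pf}

The class \fpnp\ consists of the functions computable in polynomial time with an \np\ oracle. A \emph{metric reduction} from $f$ to $g$ is a pair of polynomial-time functions $T_1, T_2$ with $f(x) = T_2(x, g(T_1(x)))$. Completeness for \fpnp\ always refers to these reductions, which may evaluate $g$ only once.

For a boolean formula $\varphi(x_1, \ldots, x_n)$ define
\[
\val(\varphi) = \max \Big\{ \sum_{j=1}^n 2^{-j} x_j \;\Big|\; x \text{ satisfies } \varphi \text{ or } x = 0 \Big\}.
\]
The binary digits of this number form the lexicographically largest satisfying assignment, if there is one. Krentel~\cite{krentel} proved that computing $\val(\varphi)$ is \fpnp-complete. He also proved that no \fpnp-complete function can be computed in polynomial time with logarithmically many \np\ queries unless $\textbf{P} = \np$.

\section{Maximal and Minimal Frequency Queries are FP$^\text{NP}$-complete}
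\label{sec:main}
We consider the following two problems.

\begin{problem}{MaxQuery, MinQuery}
The input is an antimonotonic family $\fam$ with $N$ members, consistent rational frequencies $\theta$, and an itemset $B$. Compute the maximum (for \maxq) or the minimum (for \minq) of $p[B]$ over the distributions $p$ satisfying $\theta$.
\end{problem}

Our hard instances will come from data sets with three rows. Two rows would not suffice.

\begin{exmp}
\label{ex:two}
Let $\fam$ contain all single items and let $\theta$ come from two rows. Each item is then constant or has frequency $1/2$. If two non-constant items form a member of $\fam$, they are forced to be equal or forced to be complementary. So each component of the dependency graph on the non-constant items behaves as one fair bit. No member of $\fam$ involves two such bits. The query is therefore constant, or it prescribes the values of $j \geq 1$ fair bits whose joint distribution is free. In the latter case its frequencies fill the interval $[\max(0, 1 - j/2), 1/2]$.
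\end{exmp}

The upper bound is the linear programming argument of~\cite{tatti}.

\begin{thm}
\label{thr:member}
\maxq\ and \minq\ are in \fpnp.
\end{thm}
\begin{pf}
Both are linear programs in the variables $p(X) \geq 0$ with $N$ equations. The constraint matrix has entries $0$ and $1$. It has rank $N$, since the columns indexed by $X \in \fam$ form a unitriangular matrix. By Cramer's rule, an optimal basic solution has at most $N$ non-zero entries, with a common denominator at most $\Delta = N!\,d$, where $d$ is the product of the denominators of $\theta$. Hence an \np\ oracle can compare the optimum with any rational number. Binary search locates the optimum within an interval shorter than $1/(2\Delta^2)$, and continued fractions recover it exactly.
\end{pf}

The hardness proofs pass through an intermediate object. A \emph{system} consists of a boolean formula $\psi$ satisfied by the zero assignment, a set of ordered pairs $(y, y')$ of variables called \emph{comparisons}, and a list of literals $o_1, \ldots, o_r$ called \emph{outputs}. Let $\pi$ be a distribution on the satisfying assignments of $\psi$, and write $\pi(o)$ for the probability that the literal $o$ is true. We call $\pi$ \emph{admissible} if $\pi(y) \leq \pi(y')$ for every comparison $(y,y')$. The \emph{range} of the system is the set of vectors $(\pi(o_1), \ldots, \pi(o_r))$ with $\pi$ admissible.

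A comparison relates two unknown probabilities, whereas an itemset constraint must state its frequency. The next lemma overcomes this using only the frequencies $0$ and $1/3$.

A \emph{linked graph} $G$ has two kinds of edges, \emph{exclusions} and \emph{links}. An ordinary graph is a linked graph with exclusions only. A \emph{colouring} maps the vertices to $\mathbb{Z}_3$ so that the ends of each exclusion differ and the ends of each link agree. We regard the vertices as items and let $\dist(G)$ be the set of distributions with
\begin{equation}
\label{eq:thirds}
p[a] = \tfrac13 \text{ for vertices}, \quad p[ab] = 0 \text{ for exclusions}, \quad p[ab] = \tfrac13 \text{ for links}.
\end{equation}
Under such a distribution, with probability one, linked items are equal and every triangle of exclusions contains exactly one item with value $1$. The three colour classes of a colouring form a data set with the frequencies~(\ref{eq:thirds}).

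\begin{lem}
\label{lem:sim}
Given a system with $r$ outputs, we can construct in polynomial time a linked graph $G$, a colouring of $G$, and disjoint non-adjacent pairs of vertices $u_1v_1, \ldots, u_rv_r$ with the following properties. The graph $G^+$ obtained by adding these pairs as edges is planar, and
\[
\set{ (3p[u_1v_1], \ldots, 3p[u_rv_r]) \mid p \in \dist(G) }
\]
is the range of the system. We can further require either one of the following.
\begin{enumerate}
\item[(i)] All degrees in $G^+$ are at most three.
\item[(ii)] $G$ has no links, all its degrees are at most four, and each $u_i$ and $v_i$ has degree two in $G$.
\end{enumerate}
\end{lem}
\begin{pf}
\emph{From assignments to colourings.} Convert $\psi$ to 3CNF using auxiliary variables and apply the standard reduction to 3-colouring~\cite{gjs}. The resulting graph has a triangle $T, F, U$ and a vertex for each literal, adjacent to $U$ and to the opposite literal. A colouring $c$ defines an assignment in which the true literals are those coloured $c(T)$. The assignments that arise are exactly those satisfying $\psi$, and a colouring for a given satisfying assignment can be found in polynomial time.

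For each comparison $(y,y')$ add a vertex $w$ adjacent to $F$ and $\neg y'$. In any colouring, $c(w) = c(T)$ implies that $y'$ is true. Call the graph built so far $\Gamma$. For each satisfying assignment $\alpha$ fix a colouring $c_\alpha$ of $\Gamma$ that defines $\alpha$ and gives each $w$ the colour of $T$ if $y'$ is true, and the colour of $U$ otherwise. Then
\begin{equation}
\label{eq:colours}
\abs{\set{c_\alpha(T), c_\alpha(\neg y), c_\alpha(w)}} = 2 + \alpha(y) - \alpha(y').
\end{equation}
We now add some uncoloured vertices, called \emph{probes}. Each comparison gets a probe $z$ joined to $T$, $\neg y$, and $w$. Each output $o_i$ gets a probe joined to $T$ and $o_i$.

\emph{Removing crossings.} Garey, Johnson, and Stockmeyer~\cite{gjs} give a fixed plane graph with four terminals $a, b, a', b'$, in this order on the outer face, such that a choice of colours for the terminals extends to a colouring if and only if $c(a) = c(a')$ and $c(b) = c(b')$. Draw $\Gamma$ and the probes with straight edges in general position. Direct each edge so that its tail is not a probe. Replace each crossing by a copy of the fixed graph, attaching each of the two edges to a pair of opposite terminals. This cuts the edges into segments. The last segment of an edge takes over the role of that edge, and the earlier segments become links.

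The whole graph is now planar. Let $\Gamma'$ be its part without the probes. In a colouring of $\Gamma'$, the last segment of an edge starts at a vertex having the colour of the original tail. So the colourings of $\Gamma'$ restrict to exactly the colourings of $\Gamma$, and the neighbours of a probe carry the colours of its original neighbours. Extend each $c_\alpha$ to $\Gamma'$.

\emph{From colours to items.} A \emph{strip} has vertices $h_0, \ldots, h_m$ and exclusions $h_ih_{i+1}$ and $h_ih_{i+2}$. The \emph{label} of $h_i$ is $i \bmod 3$. Any three consecutive vertices form a triangle. Hence, under~(\ref{eq:thirds}), the vertices of a strip with value $1$ are precisely those with one particular label. We call this label the \emph{state} of the strip. It is uniformly distributed on $\mathbb{Z}_3$. Draw the strip with the even-indexed vertices on an upper line and the others on a lower line. The upper labels read $0,2,1,0,2,1,\ldots$, so they contain every word of length $j$ as a subsequence when $m \geq 6j$.

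Replace each non-probe vertex of degree $d$ by a strip with $m = 18d$. Replace each edge of $\Gamma'$ by three edges of the same kind, drawn side by side: for each label, one of them joins two vertices with that label. Replace each probe edge by one exclusion from the probe to a vertex with label $0$. The labels needed around an old vertex form a word of length at most $3d$. We can therefore attach the new edges to distinct upper vertices of its strip without crossings. Finally, delete the probe of $o_i$ and name its two neighbours $u_i$ and $v_i$. This is the graph $G$. The pairs $u_iv_i$ are disjoint and non-adjacent, and $G^+$ is planar.

To colour $G$, take the colouring $c_0$ of the zero assignment. Give a vertex with label $\gamma$ in the strip of $a$ the colour $c_0(a) - \gamma$. By Eq.~\ref{eq:colours} the neighbours of a probe $z$ use two colours, and $z$ receives the third.

\emph{Every $p \in \dist(G)$ gives a point of the range.} With probability one, the states of the strips form a colouring $c$ of $\Gamma'$ and so define a satisfying assignment. Let $E$ be the event $c(T) = 0$, and let $\pi$ be the distribution of the assignment conditioned on $E$. We have $u_i = v_i = 1$ exactly when $E$ occurs and $o_i$ is true. As $p(E) = 1/3$, this gives $3p[u_iv_i] = \pi(o_i)$.

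It remains to check a comparison $(y,y')$. Let $E_1$ and $E_2$ be the events $c(\neg y) = 0$ and $c(w) = 0$, each of probability $1/3$. The vertex $\neg y$ has the colour of $T$ or of $F$, and $w$ never has the colour of $F$. Thus $E_1 \cap E_2 \subseteq E$. The item $z$ has frequency $1/3$ and is $0$ on $E \cup E_1 \cup E_2$. Therefore
\begin{align*}
\tfrac23 \geq p(E \cup E_1 \cup E_2) &= 1 - p(E \cap E_1) - p(E \cap E_2) \\
&\geq 1 - \tfrac13 (1 - \pi(y)) - \tfrac13 \pi(y'),
\end{align*}
which says that $\pi(y) \leq \pi(y')$.

\emph{Every point of the range is obtained.} Let $\pi$ be admissible. Draw $\alpha$ from $\pi$ and, independently, a uniform $\rho \in \mathbb{Z}_3$. Put the strip of each vertex $a$ in the state $c_\alpha(a) - \rho$. Then~(\ref{eq:thirds}) holds for the strip vertices and the edges among them, and $3p[u_iv_i] = \pi(o_i)$. By Eq.~\ref{eq:colours}, the three neighbours of a probe $z$ are all $0$ with probability
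\[
\tfrac13 (1 - \pi(y) + \pi(y')) \geq \tfrac13.
\]
Using an independent biased coin, set $z = 1$ on a part of this event of probability exactly $1/3$, and $z = 0$ elsewhere. The resulting distribution is in $\dist(G)$.

\emph{Reducing the degrees.} For (i), replace each vertex of degree $d$ in the plane graph $G^+$ by a path of $d$ copies joined by links. Hand the incident edges, including the added edges $u_iv_i$, to the copies in cyclic order. The copies are equal with probability one and inherit the old colour, so all the properties above persist.

For (ii), start from (i). Replace each vertex by a strip $h_0, \ldots, h_6$ together with a vertex $h'$ joined by exclusions to $h_1$ and $h_5$. This gadget is planar, its three \emph{outlets} $h_0, h_6, h'$ have degree two and lie on the outer face, and its other vertices have degree four. If $h' = 1$, the state is neither $1$ nor $2$, so $h_0 = 1$. Since $h'$ and $h_0$ have the same frequency, the three outlets are equal with probability one. Conversely, an item of frequency $1/3$ extends to the gadget: use the state $0$ when the item is $1$, and otherwise choose the state $1$ or $2$ by a fair coin. A colour $\gamma$ extends by giving $\gamma + i$ to $h_i$ and $\gamma$ to $h'$. Attach each edge of $G^+$ to its own outlets, and contract the links. This gives (ii).
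\end{pf}

\begin{thm}
\label{thr:main}
\maxq\ and \minq\ are \fpnp-complete. This remains true when all of the following hold: the members of $\fam$ have at most two items, the dependency graph is planar with degrees at most three, $\abs{B} = 2$, and $\theta$ comes from a data set with three rows that is given in the input.
\end{thm}
\begin{pf}
By Theorem~\ref{thr:member} only hardness is needed. Given $\varphi(x_1, \ldots, x_n)$, introduce boolean variables $g_j$ and $g'_j$ for $1 \leq j \leq n$, and let $g_{n+1}$ denote the constant $0$. Let $\psi$ state that $x$ satisfies $\varphi$ or $x = 0$, and that
\[
g_j + g'_j = x_j + g_{j+1} \qquad (1 \leq j \leq n)
\]
as integers. The zero assignment satisfies $\psi$. The comparisons are the pairs $(g_j, g'_j)$.

An admissible $\pi$ has $2\pi(g_j) \leq \pi(g_j) + \pi(g'_j) = \pi(x_j) + \pi(g_{j+1})$. By induction,
\[
\pi(g_1) \leq \sum_{j=1}^n 2^{-j} \pi(x_j) \leq \val(\varphi).
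\]
To get equality, fix an $x$ attaining $\val(\varphi)$. For $j = n, \ldots, 1$, choose $(g_j, g'_j)$ uniformly among the pairs with the required sum. Then $\pi(g_j) = \pi(g'_j)$ for all $j$, and both inequalities are tight. The zero assignment gives $\pi(g_1) = 0$, and the admissible distributions form a convex set.

Apply Lemma~\ref{lem:sim} with a single output, and call its pair $uv$. As $p$ runs over $\dist(G)$, the number $3p[uv]$ fills the interval
\begin{equation}
\label{eq:intervals}
[0, \val(\varphi)] \text{ for the output } g_1, \qquad [1 - \val(\varphi), 1] \text{ for the output } \neg g_1.
\end{equation}
Use version (i) of the lemma. Let $\fam$ consist of the empty set and the vertices and edges of $G$, let the rows be the colour classes, and let $B = uv$. Then \maxq\ returns $\val(\varphi)/3$ in the first case, and \minq\ returns $(1 - \val(\varphi))/3$ in the second.
\end{pf}

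\begin{exmp}
The largest satisfying assignment of $(\neg x_1 \lor \neg x_2) \land (x_2 \lor x_3)$ is $101$. The optimal distribution in the proof has $\pi(g_3) = 1/2$, $\pi(g_2) = 1/4$, and $\pi(g_1) = 5/8$. With the output $g_1$, the frequencies of the query fill $[0, 5/24]$.
\end{exmp}

Deciding whether $\val(\varphi) > 0$ is \np-complete. So~(\ref{eq:intervals}) shows that, on the instances of Theorem~\ref{thr:main}, it is \np-complete to decide whether the maximum is above a threshold, and also whether the minimum is below a threshold. It shows as well that neither exact value has polynomially checkable certificates unless $\np = \textbf{coNP}$. Under that assumption the \fnp\ alternative in Tatti's question is ruled out.

\section{Queries Based on All Small Itemsets are FP$^\text{NP}$-complete}
The families above are sparse, and the construction relies on most pairs having unknown frequencies. We now show that revealing all small itemsets does not make the problems easier.

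\begin{thm}
\label{thr:complete}
Fix $k \geq 2$. Let $\fam$ consist of all itemsets with at most $k$ items, and let $\theta$ come from a data set given in the input. Then \maxq\ and \minq\ are \fpnp-complete under either of the restrictions
\[
\text{(a) } \abs{B} = k+1, \qquad \text{(b) } B = A.
\]
If $k \geq 3$, we may also require in (a) that $\fam$ is exactly the family of itemsets whose frequency in the data set reaches a given threshold.
\end{thm}
\begin{pf}
Take a graph $G$ without links, a colouring, and a pair $uv$ satisfying one of the two cases of~(\ref{eq:intervals}), as provided by Lemma~\ref{lem:sim}(ii). For each vertex $w \neq v$ add two new vertices forming a triangle with $w$. The colouring extends. So does every $p \in \dist(G)$: when $w = 0$, a fair coin decides which new vertex is $1$. Thus~(\ref{eq:intervals}) still holds. Let $V$ be the new vertex set. Now $V \setminus \set{v}$ is partitioned into triangles, say $n_0$ of them, and hence
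\begin{equation}
\label{eq:sum}
3\sum_{w \neq u} p[uw] = n_0 - 1 + 3p[uv] \qquad \text{for all } p \in \dist(G).
\end{equation}

\emph{The data set.} Add a set $M = \set{m_1, \ldots, m_{k-1}}$ of new items. We write a transaction as $(Y,X)$ with $Y \subseteq M$ and $X \subseteq V$. For a measure $q$ we put $q_Y(X) = q(Y,X)$. Let $d(Y) = 2$ if $m_1 \in Y$, and $d(Y) = k$ otherwise. The data set $D$ has two kinds of rows:
\begin{itemize}
\item one row $(\emptyset, X)$ for each of the three colour classes $X$;
\item $R = (\abs{V}+1)^k$ copies of $(Y,X)$ for each $Y \neq \emptyset$ and each independent set $X$ of $G$ with $\abs{X} \leq d(Y)$.
\end{itemize}
It has polynomial size. The argument below remains valid if some rows of the second kind get more than $R$ copies. We view $D$ as a counting measure and call a measure $q$ \emph{feasible} if $q[S] = D[S]$ whenever $\abs{S} \leq k$. Up to the factor $\abs{D}$, these are the distributions satisfying $\theta$. By Lemma~\ref{lem:basic}(i), $q$ is feasible if and only if it has the same marginal as $D$ on every set of $k$ items. In particular, complementing an item in both $q$ and $D$ preserves feasibility.

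If $q$ is feasible, then $q_\emptyset = 3p$ for some $p \in \dist(G)$. Indeed, the marginals on the sets $M \cup \set{w}$ give $q_\emptyset[\emptyset] = 3$ and $q_\emptyset[w] = 1$, and no row of $D$ contains an edge of $G$.

\emph{Every $p \in \dist(G)$ occurs in this way.} Put $\nu = 3p - D_\emptyset$. Then $\abs{\nu[S]} \leq 1$ for all $S$, and $\nu[S] = 0$ if $\abs{S} \leq 1$ or $S$ is not independent. For $d \leq k$ define
\[
\nu_d(X) = \sum_{X \subseteq S \subseteq V,\ \abs{S} \leq d} (-1)^{\abs{S} - \abs{X}} \nu[S].
\]
This function vanishes unless $X$ is independent and $\abs{X} \leq d$, and $\abs{\nu_d(X)} \leq R$. By M\"obius inversion, $\nu_d[S]$ equals $\nu[S]$ for $\abs{S} \leq d$ and equals $0$ for larger $S$. Set
\begin{equation}
\label{eq:extend}
q_\emptyset = 3p, \qquad q_Y = D_Y + (-1)^{\abs{Y}} \nu_{d(Y)} \quad (Y \neq \emptyset).
\end{equation}
Then $q$ is non-negative. For $L \subseteq M$ and $S \subseteq V$ with $\abs{L} + \abs{S} \leq k$ we have
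\[
q[L \cup S] - D[L \cup S] = \nu[S] \sum_{L \subseteq Y \subseteq M,\ d(Y) \geq \abs{S}} (-1)^{\abs{Y}}.
\]
If $\abs{S} \leq 1$, then $\nu[S] = 0$. If $\abs{S} = 2$, the sum runs over all $L \subseteq Y \subseteq M$ and vanishes because $\abs{L} \leq k-2 < \abs{M}$. If $\abs{S} \geq 3$, it runs over $L \subseteq Y \subseteq M \setminus \set{m_1}$. It is then empty, or it vanishes because $\abs{L} \leq k-3 < \abs{M} - 1$. So $q$ is feasible.

\emph{Part (a).} Consider the marginal table of a feasible $q$ on the $k+1$ items $M \cup \set{u,v}$. The cell with $Y = \emptyset$ and $u = v = 1$ has mass $3p[uv]$. Two cells differing in one coordinate add up to a cell of a table on $k$ items, which is known from $D$. So every cell has mass $\kappa \pm 3p[uv]$, where $\kappa$ is computable from $D$ and the sign depends only on the position of the cell. Complement all items of $V$ and take $B = M \cup \set{u,v}$. This query is one of the cells. Its maximum therefore reveals one end of the interval of $p[uv]$, and its minimum reveals the other. For each of the two problems we choose the case of~(\ref{eq:intervals}) in which the revealed end determines $\val(\varphi)$.

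Suppose that $k \geq 3$. After the complementation, consider the $K$ transactions that lack exactly one item. In the old coordinates they are $(M, \set{w})$ and $(M \setminus \set{m_i}, \emptyset)$, so they are rows of the second kind. Add $R'$ more copies of each, where $R'$ is one more than the previous number of rows. An itemset of size $s$ now lies in at least $(K-s)R'$ rows and in fewer than $(K-s+1)R'$ rows. Thus it lies in at least $(K-k)R'$ rows if and only if $s \leq k$.

\emph{Part (b).} Return to the old coordinates and use the second case of~(\ref{eq:intervals}). Let $q$ be feasible and put $\lambda = q_{\set{m_1}}$. The marginal on $M \cup \set{u}$ fixes $\lambda[u]$. For $w \neq u$, the marginal on $(M \setminus \set{m_1}) \cup \set{u,w}$ fixes $\lambda[uw] + 3p[uw]$. Together with Eq.~\ref{eq:sum}, this gives constants $\kappa_1$ and $\kappa_2$, computable in polynomial time, such that
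\begin{align*}
\lambda(\set{u,v}) &\leq \lambda[uv] = \kappa_1 - 3p[uv], \\
\lambda(\set{u}) &\geq \lambda[u] - \sum_{w \neq u} \lambda[uw] = \kappa_2 + 3p[uv].
\end{align*}
Both inequalities are equalities if $\lambda$ is supported on sets of size at most two, as it is in~(\ref{eq:extend}). Hence the largest feasible mass of the transaction $(\set{m_1}, \set{u,v})$ is $\kappa_1 - 1 + \val(\varphi)$, and the smallest feasible mass of $(\set{m_1}, \set{u})$ is $\kappa_2 + 1 - \val(\varphi)$. In either case, complementing the items absent from the transaction turns it into the query $B = A$.
\end{pf}

Complementing all items in part (b) gives the following form of Boole's problem on unions of events.

\begin{cor}
\label{cor:union}
Fix $k \geq 2$. Given consistent rational probabilities for all intersections of at most $k$ out of $K$ events, computing the best upper bound on the probability of their union is \fpnp-complete, and so is computing the best lower bound.
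\end{cor}

\section{Queries on Graphs of Bounded Treewidth are Polynomial}
Theorem~\ref{thr:main} matches the usual junction tree method in the following sense.

\begin{thm}
\label{thr:dichotomy}
Let $\mathcal{G}$ be a class of graphs, and restrict \maxq\ and \minq\ to families whose dependency graph is in $\mathcal{G}$. If $\mathcal{G}$ has bounded treewidth, both are solvable in polynomial time. If $\mathcal{G}$ has unbounded treewidth and is closed under topological minors, both are \fpnp-complete.
\end{thm}
\begin{pf}
Suppose that the treewidth is at most a constant $\tau$. In polynomial time we can find a rooted tree decomposition of width at most $\tau$ in which each node has at most two children~\cite{bodlaender}. Every member of $\fam$ is a clique and so lies in a bag. For each node $t$ introduce a bit $e_t$, defined as the conjunction of the items of $B$ in its bag and the bits of its children. Add $e_t$ and the bits of the children to the bag. The enlarged bags still form a tree decomposition, and the bit of the root is the indicator of $B$.

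Write a linear program with one distribution for each enlarged bag, supported on the vectors that obey the definition of $e_t$. Require that adjacent bags have the same marginal on their intersection, and that each member of $\fam$ has its given frequency in a bag containing it. There are at most $2^{\tau+4}$ variables per node. By repeated use of Lemma~\ref{lem:basic}(ii), the solutions are exactly the collections of marginals of distributions satisfying $\theta$. Optimising the frequency of the root bit solves both problems.

Now suppose that the treewidth is unbounded. The graphs that exclude a fixed planar minor have bounded treewidth~\cite{rs}, so every planar graph is a minor of a member of $\mathcal{G}$. A minor with degrees at most three is also a topological minor~\cite{diestel}. If $\mathcal{G}$ is closed under topological minors, it thus contains all the dependency graphs of Theorem~\ref{thr:main}.
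\end{pf}

Graphs with degrees at most two have treewidth at most two. Together with Example~\ref{ex:two}, this shows that lowering the itemset size, the degree, or the number of rows in Theorem~\ref{thr:main} makes the problems polynomial.

\section{Maximal Frequency Query for Fair Coins is FP$^\text{NP}$-complete}
So far we have used frequencies that force logical relations between items. In the next problem the known frequencies show no dependence at all.

\begin{problem}{CoinQuery}
The input is a graph whose vertices are the items. Every vertex has frequency $1/2$ and every edge has frequency $1/4$. Compute the maximal frequency of the set of all items.
\end{problem}

We treat it together with the \emph{fractional chromatic number} $\chi_f$. This is the least total mass of a measure on the independent sets of a graph such that $\mu[a] = 1$ for every vertex $a$.

\begin{thm}
\label{thr:coins}
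On planar graphs with degrees at most four, \textsc{CoinQuery} is \fpnp-complete, and so is computing $\chi_f$.
\end{thm}
\begin{pf}
\textsc{CoinQuery} is a special case of \maxq. If vertices have frequency $1/K$ and edges have frequency $0$, the largest probability of the empty transaction is $1 - \chi_f/K$ (see~\cite{kaski}). After complementing the items this is also an instance of \maxq. So both functions are in \fpnp.

\emph{A common form.} Fix $\beta \in \set{0,1}$. For $\delta \geq 0$, a \emph{$\delta$-measure} of a graph is a measure $\mu$ with
\[
\mu[\emptyset] = 3 + \delta, \quad \mu[a] = 1 + \beta\delta \text{ for vertices}, \quad \mu[ab] = \beta\delta \text{ for edges}.
\]
The $0$-measures of a graph $J$ are the measures $3p$ with $p \in \dist(J)$. We can always increase $\delta$ by adding mass to the transaction in which all items equal $\beta$. Let $\delta^*$ be the least $\delta \geq 0$ for which $J$ has a $\delta$-measure. It exists, being the optimum of a feasible linear program.

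Suppose that $J$ contains a triangle. For $\beta = 0$ we then have $\chi_f(J) = 3 + \delta^*$. For $\beta = 1$ we claim that the answer $f$ to \textsc{CoinQuery} is $(1 - \delta^*)/4$. Indeed, $f \leq 1/4$, and removing the mass $f$ from the full transaction of an optimal distribution and multiplying by four gives a $(1-4f)$-measure. So $\delta^* \leq 1 - 4f \leq 1$. Conversely, dividing a $\delta^*$-measure by four and adding the mass $(1 - \delta^*)/4$ to the full transaction gives a distribution with the required frequencies. It therefore suffices to construct from $\varphi$ a suitable graph $J$ such that $\val(\varphi)$ can be computed from $\delta^*$.

\emph{The graph.} Let $G$ and $uv$ be given by Lemma~\ref{lem:sim}(ii) for the second case of~(\ref{eq:intervals}). Next take the system with the formula $g + g' = s$, the comparison $(g', g)$, and the outputs $s$ and $g$. Its range contains $(\sigma, \sigma/2)$ for every $\sigma \in [0,1]$, and every point $(\sigma, \sigma')$ of the range has $\sigma \leq 2\sigma'$. Lemma~\ref{lem:sim}(ii) turns this system into a fixed graph $Q$ with two distinguished pairs.

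Take $t$ copies of $Q$, with $t$ chosen below. Identify the second pair of each copy with the first pair of the next. Call the resulting pairs $u_0v_0, \ldots, u_tv_t$, and add the edge $u_tv_t$. This graph $H$ has treewidth less than the number of vertices of $Q$. Obtain $J$ from $G$ and $H$ by identifying $uv$ with $u_0v_0$. Its degrees are at most four, since the identified vertices had degree two. It is planar, since $G^+$ and $Q^+$ are planar and gluing planar graphs along an edge preserves planarity. It also contains triangles.

\emph{We have $\delta^* \leq 2^{-t}$.} Put $\eta = 2^{-t}$. By~(\ref{eq:intervals}), $G$ has a $0$-measure with $\mu[uv] = 1$. Lemma~\ref{lem:basic} lets us extend it along the copies of $Q$. We obtain a $0$-measure $\mu$ of the graph $J$ without the edge $u_tv_t$ such that $\mu[u_iv_i] = 2^{-i}$ for all $i$.

If $\beta = 0$, remove $u_t$ from the transactions containing both $u_t$ and $v_t$, and add the mass $\eta$ to the transaction $\set{u_t}$. This gives an $\eta$-measure of $J$.

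If $\beta = 1$, let $\mu'$ be four times the distribution in which $v_t = 1 - u_t$ and the items other than $v_t$ are independent fair bits. Then $\mu'$ has the value $2$ on vertices, $0$ on $u_tv_t$, and $1$ on all other edges. Put $\varepsilon = \eta/(1+\eta)$, so that $(1 - \varepsilon)\eta = \varepsilon$. Then $(1 - \varepsilon)\mu + \varepsilon\mu'$ is an $\varepsilon$-measure of $J$, and $\varepsilon \leq \eta$.

\emph{Recovering $\val(\varphi)$.} Both $G$ and $H$ have $0$-measures; for $H$, use the point $(0,0)$ in every copy of $Q$. So they have $\delta$-measures for all $\delta \geq 0$. Let $I_G(\delta)$ and $I_H(\delta)$ be the closed intervals filled by $\mu[uv]$ over these measures. By Lemma~\ref{lem:basic}, $J$ has a $\delta$-measure if and only if the two intervals meet. Put
\[
\ell(\delta) = \min I_G(\delta), \qquad r(\delta) = \max I_H(\delta).
\]
The linear program for $\ell(\delta)$ has $N = 1 + \abs{V(G)} + \abs{E(G)}$ independent equations, and its matrix and objective have entries $0$ and $1$. Its dual polyhedron is pointed and does not depend on $\delta$. By Cramer's rule, the coordinates of the dual vertices are at most $N!$ in absolute value. By duality, $\ell$ is thus a maximum of finitely many affine functions of $\delta$ with slopes at most $N \cdot N!$ in absolute value. Hence $\ell$ is continuous and
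\begin{equation}
\label{eq:lipschitz}
\abs{\ell(\delta) - \ell(0)} \leq N \cdot N! \cdot \delta.
\end{equation}
The same argument shows that $r$ is continuous.

A $0$-measure of $H$ has $\mu[u_0v_0] \leq 2^t \mu[u_tv_t] = 0$. So $r(0) = 0 < 1 - \val(\varphi) = \ell(0)$. At $\delta^*$ the intervals meet, so $r(\delta^*) \geq \ell(\delta^*)$. By continuity, $r(\delta) = \ell(\delta)$ for some $\delta \leq \delta^*$. The intervals meet at this $\delta$, so it equals $\delta^*$. Thus $r(\delta^*) = \ell(\delta^*)$.

The number $N$ does not depend on $t$. Choose $t = n + 2 + \lceil \log_2 (N \cdot N!) \rceil$, where $n$ is the number of variables of $\varphi$. Then $J$ has polynomial size, and Eq.~\ref{eq:lipschitz} gives
\[
\abs{r(\delta^*) - (1 - \val(\varphi))} \leq 2^{-n-2}.
\]
Given $\delta^*$, the number $r(\delta^*)/(3 + \delta^*)$ is the answer to an instance of \maxq\ with the dependency graph $H$. By Theorem~\ref{thr:dichotomy} we can compute it in polynomial time. Rounding $r(\delta^*)$ to the nearest multiple of $2^{-n}$ yields $1 - \val(\varphi)$.
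\end{pf}

For \textsc{CoinQuery}, degrees at most three make the problem easy. By Brooks' theorem~\cite{diestel}, every component of such a graph is $3$-colourable or is $K_4$. The value $\delta^*$ of a graph is the largest of the values of its components. So, if there is an edge, the answer depends only on whether a $K_4$ is present.

\section{Connections to Related Work}
\label{sec:related}
The linear program behind our problems is due to Hailperin~\cite{hailperin}. Checking consistency is \np-complete already for clauses with two literals~\cite{psat} and for pairs of events~\cite{pitowsky}. Tatti's reduction~\cite{tatti} shows that the threshold problem is hard for inputs known to be consistent. It uses itemsets of size four and a query of unbounded size, and it extracts one bit from the answer.

Lukasiewicz~\cite{lukasiewicz} proved that computing tight bounds from conditional constraints is \fpnp-complete, and Calders~\cite{calders} obtained the corresponding result for interval constraints on arbitrary families of itemsets. In those settings a subset of a constrained itemset may have an unknown frequency. As noted in~\cite{safe}, the emulation of logical constraints by itemsets does not in general give an antimonotonic family. Lemma~\ref{lem:sim} supplies an emulation that does.

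The closest recent work is that of Kaski, Mannila, and Mohapatra~\cite{kaski}. They show that both optimal bounds on the probability of a union are \np-hard for consistent inputs with sets of size at most two. For one bound they reduce from the fractional chromatic number, and for the other they use an oracle reduction from the clique problem. Corollary~\ref{cor:union} strengthens both results to \fpnp-completeness and covers the full family of every fixed order $k \geq 2$. The fractional chromatic number is known to be \np-hard~\cite{lund} and to have exponentially large denominators for some graphs~\cite{fisher}. We know of no earlier proof that it is \fpnp-complete. This does not follow from \np-hardness: the chromatic number is \np-hard but needs only logarithmically many \np\ queries, so it is not \fpnp-complete unless $\textbf{P} = \np$~\cite{krentel}.

Several of our tools are not new. Averaging a colouring over permutations of the colours to obtain known frequencies is an old device in probabilistic satisfiability~\cite{psat}. The crossover gadget and the use of outlets to lower degrees come from~\cite{gjs}. Transactions with at most two items are used in~\cite{kaski} to realise prescribed pair frequencies, and the signs in~(\ref{eq:extend}) are the familiar sharing of a secret as a parity. The algorithm of Theorem~\ref{thr:dichotomy} is the junction tree program of~\cite{safe}, with extra bits to handle long queries. Finally, Calders and Goethals~\cite{ndi} showed that inclusion--exclusion gives tight bounds when the known itemsets are exactly the proper subsets of the query. In Theorem~\ref{thr:complete}(a) all these subsets are known, so the hardness is caused by the other known itemsets.

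\section{Conclusions}
We have shown that both ends of the frequency interval of a query are \fpnp-complete to compute for antimonotonic families. This holds for sparse planar families with three data rows, and for the family of all itemsets up to any fixed size $k \geq 2$. All our hardness results rest on Lemma~\ref{lem:sim}, which expresses a comparison of two unknown probabilities by one item of known frequency.

Some questions remain. Theorem~\ref{thr:dichotomy} does not classify the classes of unbounded treewidth that are not closed under topological minors. Theorem~\ref{thr:coins} treats fair coins only, and we have not determined whether \textsc{CoinQuery} on general graphs is \fpnp-complete for every other fixed rational bias in $(0,1)$.

\end{document}
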